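\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Asymptotically Exact Loss Calculus for Renewable-Powered Tandems with Mixing, Light-Tailed Inputs of Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The statistics of a solar panel, a wind turbine or a traffic flow can be measured one at a time, but their joint law is rarely known. Stochastic network calculus then gives each process its own curve and adds up the violations. We prove that, for the loss rate, this step is asymptotically exact.

We consider a stable tandem with finite batteries, several sources per node, a constant energy cost per bit, and an end-to-end backlog limit $x$. Each input is stationary and $\psi$-mixing, with exponentially bounded burstiness. As $x\to\infty$, the best loss bound of the calculus and the largest loss rate over jointly stationary ergodic couplings have ratio tending to one, provided that the bound decays at most exponentially fast. For a constant load and several bounded, non-lattice, time-i.i.d.\ sources that satisfy a balance condition, we obtain the worst-case asymptotics in closed form, prefactor included. For arbitrary integrable stationary inputs, the calculus bound on the mean excess of the peak backlog is at most three times the worst case over twice the horizon.
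\end{abstract}

\begin{IEEEkeywords}
Stochastic Network Calculus, Renewable Energy, Dependence Uncertainty, Stationary Couplings, Loss Rate
\end{IEEEkeywords}

\section{Introduction}

A network that lives on harvested energy fails when several things go wrong together. The wind drops while the sky is overcast, or a weather front reaches each relay just as a burst of data does. How often this happens depends on the joint law of all inputs at all time lags. A designer usually has only separate records of each input.

Wu, Jiang and Marinakis~\cite{WJM} proposed a calculus for this situation. Each process is described by a curve and a bounding function. Curves are combined as in deterministic network calculus, and bounding functions by $(\min,+)$ convolution. No independence is needed. But a bound obtained in this way could be large for two different reasons: some dependence among the inputs may really be that harmful, or the calculus may be wasteful.

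Telling these apart is difficult. First, one curve keeps very little of the law of a process. Second, the convolution of bounding functions charges for every violation by every process, although a single violation need not cause any loss. Third, a convincing bad example must preserve the entire law of each input, and it must be jointly stationary, so that the harm recurs at a positive rate.

We show that, under mixing and tail conditions, the calculus asymptotically wastes nothing. Our contributions are as follows.
\begin{itemize}
\item For stable tandems with $\psi$-mixing inputs of exponentially bounded burstiness, a jointly stationary ergodic coupling attains the optimized loss bound up to a factor $1+o(1)$ and a doubly exponentially small additive term (Theorem~\ref{t:main}). Bounding functions here measure violation rates. For finite-state Markov inputs the $o(1)$ is exponentially small.
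\item Consequently, for a constant-rate flow and one source per stage, the worst-case end-to-end loss is asymptotic to the $(\min,+)$ convolution of the single-stage loss curves, if this decays at most exponentially (Theorem~\ref{t:concat}).
\item For a constant load and several bounded, non-lattice, time-i.i.d.\ sources that satisfy a balance condition, we derive a Cram\'er--Lundberg formula for the worst-case unserved energy (Theorem~\ref{t:multi}). In general, perfect slot-by-slot correlation is exponentially less harmful than the worst case.
\item For integrable stationary inputs, with no mixing or tail condition, we show that the finite-horizon bounds are tight up to explicit factors and a longer horizon (Theorem~\ref{t:stat}).
\end{itemize}

Section~\ref{s:not} fixes notation and Section~\ref{s:model} gives the model. Section~\ref{s:fin} treats a finite horizon. The main theorem is in Section~\ref{s:net}, and Section~\ref{s:multi} applies it to multiple sources. Sections~\ref{s:rel} and~\ref{s:con} discuss earlier work and open questions. All lemmas are proved in the Appendix.

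\section{Basic Notations}\label{s:not}

Time is slotted. An interval $I=(s,t]$ consists of the slots $s+1,\dots,t$ and has length $|I|=t-s$. For a sequence $X$ we put $X(I)=\sum_{t\in I}X(t)$, so $X(\emptyset)=0$. The shift of $X$ by $v$ is $X^v(t)=X(t+v)$. We write $[y]^+=\max\{y,0\}$ and
\[
f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\},\qquad
f\oslash g(0)=\sup_{s\ge0}\{f(s)-g(s)\}.
\]

We are given the laws of $m\ge2$ processes $X_1,\dots,X_m$, with $\E|X_i(t)|<\infty$ throughout. A \emph{coupling} is a joint law under which each whole process $X_i$ has its given law. A coupling is stationary, or ergodic, if the vector process is. Stationary processes are extended to negative times when convenient.

The constants $C,c>0$ may depend on the network and the input laws, and may change from line to line. The notation $f\sim g$ means $f/g\to1$.

\section{Network Model and Stochastic Curves}\label{s:model}

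\subsection{System Model}

The indices $1,\dots,m$ are split into nonempty groups $G_0,\dots,G_N$. For $i\in G_0$, $X_i(t)\ge0$ is traffic that arrives in slot $t$. All traffic crosses stages $1,\dots,N$ in order. For $i\in G_j$ with $j\ge1$, the quantity $-X_i(t)\ge0$ is the \emph{supply} from source $i$ to stage $j$, measured by the data it can serve. With this sign convention, large values of any $X_i$ are harmful.

Stage $j$ has an initially empty data queue and an initially full battery of capacity $B_j\ge0$. In each slot it forwards as much data as its stored and fresh supply allow. It stores the remaining supply, up to $B_j$. Forwarded data are available to the next stage in the same slot.

\begin{remark}
A stage with $B_j=0$ is an ordinary server. A node with both an energy constraint and an energy-oblivious service process, as in~\cite{WJM}, can be modeled by two consecutive stages, so that data pay for their energy on entering the transmit queue. A node with any power-rate function $\mathcal P$ that spends its harvest at once is a stage with $B_j=0$ and supply $\mathcal P^{-1}(\text{harvest})$. Where there is a battery, we require a constant energy cost per bit.
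\end{remark}

Let $Q(t)$ be the total backlog after slot $t$ when all traffic is admitted. For $x\ge0$, let $L_x(t)$ be the least amount that must be rejected at the ingress during $(0,t]$ to keep the total backlog at most $x$.

\begin{definition}\textbf{Cuts:}
A cut $\gamma$ is a list of integers $t_0\le\dots\le t_N$ with $t_0<t_N$. Its span is $(t_0,t_N]$ and its length is $|\gamma|=t_N-t_0$. Let $I_i(\gamma)$ be the span for $i\in G_0$, and $(t_{j-1},t_j]$ for $i\in G_j$, $j\ge1$. Put
\[
b(\gamma)=\sum_{j:\,t_{j-1}<t_j}B_j,\qquad
Z(\gamma)=\sum_{i=1}^mX_i(I_i(\gamma))-b(\gamma).
\]
A cut lies in an interval if its span does.
\end{definition}

The following representation is of a standard type~\cite{LT,CCLT}.

\begin{lemma}\label{l:cut}
$Q(t)$ is the maximum of $[Z(\gamma)]^+$ over cuts with $t_0\ge0$ and $t_N=t$. Moreover,
\begin{equation}\label{e:loss}
L_x(t)=\max_{\mathcal A}\sum_{\gamma\in\mathcal A}(Z(\gamma)-x),
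\end{equation}
where $\mathcal A$ ranges over possibly empty families of cuts in $(0,t]$ with disjoint spans. One causal admission rule attains~\eqref{e:loss} for all $t$.
\end{lemma}

Under a stationary coupling, $\E L_x(t)$ is superadditive, so the \emph{loss rate} $\lim_t\E L_x(t)/t$ exists. We define
\[
\ell^*(x)=\text{the supremum of the loss rate over all stationary ergodic couplings.}
\]

\subsection{Curves and the Dependence-Free Bound}

\begin{definition}\textbf{Admissible curves:}
A curve is a real function on $\{0,1,\dots\}$ that vanishes at $0$. It need not be monotone. Curves $\alpha_1,\dots,\alpha_m$ are admissible for $x$ if every cut satisfies
\begin{equation}\label{e:adm}
\sum_i\alpha_i(|I_i(\gamma)|)\le b(\gamma)+x.
\end{equation}
\end{definition}

\begin{definition}\textbf{Violation rate:}
For a stationary $X_i$ and a curve $\alpha$, let
\[
V_i(\alpha)=\lim_{t\to\infty}\frac1t\,\E\max_{\mathcal I}\sum_{I\in\mathcal I}\bigl(X_i(I)-\alpha(|I|)\bigr),
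\]
where $\mathcal I$ ranges over possibly empty families of disjoint intervals in $(0,t]$. The limit exists in $[0,\infty]$ by superadditivity.
\end{definition}

For an energy source, $-\alpha_i$ is a lower charging curve, and $V_i(\alpha_i)$ is the backup power needed to meet it. It depends on the law of that source alone.

For admissible curves,
\[
Z(\gamma)-x\le\sum_i\bigl(X_i(I_i(\gamma))-\alpha_i(|I_i(\gamma)|)\bigr).
\]
Cuts with disjoint spans give each process disjoint intervals. Hence, by~\eqref{e:loss}, every coupling of stationary inputs satisfies
\begin{equation}\label{e:bound}
\limsup_{t\to\infty}\frac{\E L_x(t)}t\le
\bar\ell(x):=\inf_{\alpha\ \text{admissible for }x}\ \sum_iV_i(\alpha_i).
\end{equation}
The right side is a convex minimization under linear constraints.

\begin{remark}
Bound~\eqref{e:bound} has the form used in~\cite{WJM,JL}. Put $\alpha=\sum_{i\in G_0}\alpha_i$, $\beta_j(0)=0$, and $\beta_j(n)=B_j-\sum_{i\in G_j}\alpha_i(n)$ for $n\ge1$. Then~\eqref{e:adm} says that
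\[
\Delta:=\alpha\oslash(\beta_1\otimes\dots\otimes\beta_N)(0)\le x.
\]
Take as bounding function $f_i(y)$ the violation rate of $\alpha_i$ raised by $y$ on $n\ge1$. Then $\bar\ell(x)$ is the infimum of $f_1\otimes\dots\otimes f_m(x-\Delta)$ over curves with $\Delta\le x$.

We use lower charging curves. Theorem~2 of~\cite{WJM} uses the upper curve, which cannot guarantee service, since a source that never charges obeys it. No result of~\cite{WJM} is needed below.
\end{remark}

\section{Service Guarantee over a Finite Horizon}\label{s:fin}

\subsection{Time-Varying Curves}

We first let a curve depend on the position of an interval. Fix $x\ge0$ and a nonempty set $\Gamma$ of cuts in $(0,T]$, and put $Q_\Gamma=\max_{\gamma\in\Gamma}Z(\gamma)$. A \emph{time-varying curve} $a_i$ assigns a real number to each interval $I_i(\gamma)$, $\gamma\in\Gamma$, with $a_i(\emptyset)=0$. Such curves are admissible if $\sum_ia_i(I_i(\gamma))\le b(\gamma)+x$ on $\Gamma$. Let
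\[
\varphi_i=\max_I\bigl(X_i(I)-a_i(I)\bigr)\ge0,
\]
where the maximum includes $I=\emptyset$. Admissibility gives
\begin{equation}\label{e:path}
[Q_\Gamma-x]^+\le\varphi_1+\dots+\varphi_m.
\end{equation}

The next lemma and theorem adapt known duality and rounding arguments, credited in Section~\ref{s:rel}.

\begin{lemma}\label{l:cover}
(i) Let $Y_1,\dots,Y_m$ be random vectors with given laws. Let $O$ be an open subset of the product space, and let $P$ be the supremum of $\Pr\{(Y_i)_i\in O\}$ over couplings. For each $\epsilon>0$ there are Borel functions $g_i\ge0$ with $\sum_ig_i(y_i)\ge1$ on $O$ and $\sum_i\E g_i(Y_i)\le P+\epsilon$.

(ii) For nonnegative random variables $g_1,\dots,g_m$, $m\ge2$, there are numbers $u_i\ge0$ with sum $1$ such that $\sum_i\Pr\{g_i\ge u_i\}\le\frac m2\sum_i\E g_i$.
\end{lemma}

\begin{theorem}\label{t:fin}
Assume only that the inputs are integrable.
\begin{itemize}
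\item[(a)] There are admissible time-varying curves and a coupling for which~\eqref{e:path} is an equality almost surely. For these curves, $\sum_i\E\varphi_i$ is the maximum of $\E[Q_\Gamma-x]^+$ over couplings.
\item[(b)] Let $P$ be the supremum of $\Pr\{Q_\Gamma>x\}$ over couplings. Let $U=\min\{1,\inf\sum_i\Pr\{\varphi_i>0\}\}$, with the infimum over admissible time-varying curves. Then $P\le U\le\frac m2P$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Minimize the finite convex function $\sum_i\E\varphi_i$ over the nonempty polyhedron of admissible curves. Since $\E\varphi_i\ge\E X_i(I)-a_i(I)$, all coordinates are bounded below on a sublevel set. Admissibility then bounds them above. So a minimizer $a$ exists.

Let $\mathcal M_i$ be the random set of intervals, possibly including $\emptyset$, that attain $\varphi_i$. By dominated convergence, the derivative of $\E\varphi_i$ in a direction $h$ with $h(\emptyset)=0$ is
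\[
\sum_{\mathcal M}\Pr\{\mathcal M_i=\mathcal M\}\max_{I\in\mathcal M}(-h(I)).
\]
This is the support function of a weighted sum of simplices. Thus every subgradient has the form $(-\Pr\{J_i=I\})_{I\ne\emptyset}$ for some randomized choice $J_i\in\mathcal M_i$.

The Karush--Kuhn--Tucker conditions now give such choices, together with multipliers $\pi(\gamma)\ge0$ supported on tight constraints, such that
\[
\Pr\{J_i=I\}=\sum_{\gamma:\,I_i(\gamma)=I}\pi(\gamma)\qquad(I\ne\emptyset).
\]
For $i\in G_0$ the interval $I_i(\gamma)$ is never empty, so $\sum_\gamma\pi(\gamma)\le1$.

Draw a cut $\gamma$ with probability $\pi(\gamma)$. With the remaining probability draw no cut, and take all intervals empty. The interval assigned to $i$ then has the law of $J_i$. Draw $X_i$ from its conditional law given that $J_i$ equals this interval. The result is a coupling. If $\gamma$ was drawn, tightness gives $Z(\gamma)-x=\sum_i\varphi_i$. Otherwise all $\varphi_i$ vanish. In both cases~\eqref{e:path} is an equality.

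(b) The bound $P\le U$ follows from~\eqref{e:path}. Apply Lemma~\ref{l:cover} to $O=\{Q_\Gamma>x\}\subset(\mathbb R^T)^m$. It suffices to show $U\le\sum_i\Pr\{g_i(X_i)\ge u_i\}$. This is clear if some set $\{g_i<u_i\}$ is empty. Otherwise put
\[
a_i(I)=\sup\{y(I):g_i(y)<u_i\}.
\]
Paths with $g_i(y_i)<u_i$ for all $i$ form a tuple outside $O$. So these curves are finite and admissible. Finally, $\varphi_i>0$ implies $g_i(X_i)\ge u_i$.
\end{IEEEproof}

\begin{remark}
For $m=2$, part (b) is an identity. In general its factor is nearly optimal. Take one slot, one stage, $B_1=x=0$, a constant load $\rho\le1$, and $m-1$ supplies uniform on $[0,1]$. Then $U=\rho$. On an event of probability $p$, each supply has conditional mean at least $p/2$. Hence $P\le2\rho/(m-1)$.
\end{remark}

\subsection{Time-Invariant Curves}

The calculus of Section~\ref{s:model} uses only the length of an interval. \emph{How much does this cost when each input is stationary?} We answer by averaging over positions. Besides $\varphi_i$, we use
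\[
\Phi_i=\max_{\mathcal I}\sum_{I\in\mathcal I}\bigl(X_i(I)-a_i(I)\bigr),
\]
where $\mathcal I$ ranges over families of disjoint intervals in $(0,T]$. For a curve $\alpha_i$, put
\[
Y_i^H=\max_{I\subset(0,H]}\bigl[X_i(I)-\alpha_i(|I|)\bigr]^+.
\]

\begin{lemma}\label{l:avg}
Assume that each input is stationary and that the $a_i$ are admissible for all cuts in $(0,T]$. Let $1\le H\le T$ and $M=T-H+1$. For $1\le n\le H$, define
\[
\alpha_i(n)=\min_{0\le o\le H-n}\frac1M\sum_{u=0}^{M-1}a_i\bigl((o+u,o+u+n]\bigr).
\]
Set $\alpha_i(0)=0$, and $\alpha_i(n)=+\infty$ for $n>H$. Then~\eqref{e:adm} holds for $|\gamma|\le H$, and
\[
\E Y_i^H\le\frac{T+H-1}M\,\E\varphi_i,\qquad
V_i(\alpha_i)\le\frac{\E\Phi_i}M.
\]
\end{lemma}

With suprema over all couplings, define
\[
W_T=\sup\E\Bigl[\max_{t\le T}Q(t)-x\Bigr]^+,\qquad
P_T=\sup\Pr\Bigl\{\max_{t\le T}Q(t)>x\Bigr\}.
\]
The corresponding calculus bounds are
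\[
\bar W_H=\inf\sum_i\E Y_i^H,\qquad
\bar P_H=\min\Bigl\{1,\inf\sum_i\Pr\{Y_i^H>0\}\Bigr\},
\]
with infima over curves that satisfy~\eqref{e:adm} for $|\gamma|\le H$.

\begin{theorem}\label{t:stat}
Assume that each input is stationary and integrable. For all $x\ge0$ and all integers $H,k\ge1$,
\[
W_H\le\bar W_H\le\Bigl(1+\frac2k\Bigr)W_{(k+1)H},\qquad
P_H\le\bar P_H\le\frac m2\Bigl(1+\frac2k\Bigr)P_{(k+1)H}.
\]
\end{theorem}

\begin{IEEEproof}
The left inequalities follow from~\eqref{e:path}. Let $T=(k+1)H$ and $M=kH+1$, so that $(T+H-1)/M\le1+2/k$. Theorem~\ref{t:fin}(a) and Lemma~\ref{l:avg} give the bound on $\bar W_H$.

For $\bar P_H$, let $O$ be the set of tuples of real paths with $Z(\gamma)>x$ for some cut in $(0,T]$. Take $g_i$ from Lemma~\ref{l:cover}(i). For a two-sided path $y$, put
\[
\bar g_i(y)=\frac1M\sum_{v=1-T}^{H-1}g_i(y^v).
\]
By stationarity, $\sum_i\E\bar g_i(X_i)\le(1+2/k)(P_T+\epsilon)$. Choose $u_i$ for these variables by Lemma~\ref{l:cover}(ii). As before, we may assume that no set $\{\bar g_i<u_i\}$ is empty. For $n\le H$, define
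\[
\alpha_i(n)=\sup\{y(J):J\subset(0,H],\ |J|=n,\ \bar g_i(y)<u_i\}.
\]
Then $Y_i^H>0$ implies $\bar g_i(X_i)\ge u_i$. It remains to check~\eqref{e:adm}.

Suppose it fails for a cut $\gamma$ in $(0,H]$. Then there are paths $y_i$ with $\bar g_i(y_i)<u_i$, and intervals $J_i\subset(0,H]$ with $|J_i|=|I_i(\gamma)|$, such that $\sum_iy_i(J_i)>b(\gamma)+x$. Write $J_i=I_i(\gamma)+v_i$ with $|v_i|<H$, taking $v_i=0$ if $J_i$ is empty. For each $0\le u<M$, the cut $\gamma+u$ shows that $(y_i^{v_i-u})_i\in O$. Averaging over $u$ gives $\sum_i\bar g_i(y_i)\ge1$, a contradiction.
\end{IEEEproof}

\begin{remark}
In particular, $\bar W_H\le3W_{2H}$. The factor does not depend on the number of stages or sources, and heavy tails and long memory are allowed. The couplings in this section need not be jointly stationary.
\end{remark}

\section{Worst-Case Loss of a Networked System}\label{s:net}

We now ask: \emph{can a jointly stationary environment cause the whole loss that~\eqref{e:bound} allows?}

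For arbitrary inputs it cannot. Take one stage with $B_1=x=0$. Let one unit of traffic arrive every $p$-th slot. Let the supply be $0$ in every $(p+1)$-th slot and $1$ otherwise. Give both processes uniform phases. Every coupling has loss rate $1/(p(p+1))$. However, if the traffic curve has value $y$ at $n=1$, intervals of length one already give
\[
\sum_iV_i(\alpha_i)\ge\frac{[1-y]^+}{p}+\frac{[y]^+}{p+1}\ge\frac1{p+1}.
\]
Rigid inputs cannot be kept aligned. We therefore make the following assumptions.

\begin{itemize}
\item[(A1)] \emph{Mixing.} Each $X_i$ is stationary. There are finite numbers $\psi(k)$, $k\ge0$, tending to $0$, such that
\[
|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\psi(k)\Pr(E)\Pr(F)
\]
whenever $E$ depends on $X_i$ up to slot $t$ and $F$ depends on $X_i$ after slot $t+k$.
\item[(A2)] \emph{Stability with exponentially bounded burstiness}~\cite{YS}. There are reals $r_i$ with $\sum_{i\in G_0\cup G_j}r_i<0$ for each $j\ge1$, such that
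\[
\Pr\{X_i(I)>r_i|I|+y\}\le Ce^{-cy}\qquad\text{for all $I$ and all $y\ge0$.}
\]
\end{itemize}

These are conditions on the separate laws. Suppose that each input is modulated by a stationary, irreducible, aperiodic finite Markov chain and has a finite exponential moment. Suppose also that each stage's mean supply exceeds the mean traffic. Then both assumptions hold, and $\psi$ decays geometrically~\cite{Bradley,Chang}.

Mixing enters through two lemmas. The first says that rare violations seldom repeat within a window. The second says that a finite coupling can be repeated indefinitely.

\begin{lemma}\label{l:repeat}
Assume (A1), and put $\kappa=1+\psi(0)$. If $\Pr\{\varphi_i>0\}\le q<1/\kappa$, then $\E\Phi_i\le\E\varphi_i/(1-\kappa q)$.
\end{lemma}

\begin{lemma}\label{l:glue}
Assume (A1). For all $T,k\ge1$,
\[
\ell^*(x)\ge\frac{(1-\psi(k))W_T}{T+k}.
\]
\end{lemma}

\begin{theorem}\label{t:main}
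Assume (A1) and (A2), with the network and the input laws fixed. There are $C,c>0$ such that for all large $x$, with $H=\lceil e^{cx}\rceil$,
\begin{equation}\label{e:main}
\ell^*(x)\le\bar\ell(x)\le\Bigl(1+\frac CH+C\psi(H)\Bigr)\ell^*(x)+Ce^{-H/C}.
\end{equation}
In particular, if $\bar\ell(x)\ge e^{-C'x}$ for some $C'$ and all large $x$, then
\[
\ell^*(x)\sim\bar\ell(x)\qquad(x\to\infty).
\]
If the traffic is a single flow of constant rate $\rho$, both statements also hold when the traffic curve in~\eqref{e:bound} is fixed to be $\rho n$.
\end{theorem}

\begin{IEEEproof}
The left inequality is~\eqref{e:bound}. For the right one, we build curves from the worst coupling on a window that is much longer than an overload episode, but rarely contains one.

\emph{Step 1: the window.} Choose $\delta>0$ with $\sum_{i\in G_0\cup G_j}(r_i+\delta)\le-\delta$ for every $j\ge1$. Summing over stages gives, for every cut,
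\begin{equation}\label{e:drift}
\sum_i(r_i+\delta)|I_i(\gamma)|\le-\delta|\gamma|.
\end{equation}
So $Z(\gamma)>x$ forces $X_i(I)>(r_i+\delta)|I|+x/m$ for some $i$ and some nonempty $I$. By (A2) and a union bound, there is $c_0>0$ such that, under every coupling,
\[
\Pr\Bigl\{\max_{t\le T}Q(t)>x\Bigr\}\le q:=CTe^{-3c_0x}.
\]
Take $H=\lceil e^{c_0x}\rceil$ and $T=H^2$. Then $q\le C/H$.

\emph{Step 2: short cuts.} Apply Theorem~\ref{t:fin}(a) to all cuts in $(0,T]$. It gives curves $a_i$ with $\sum_i\E\varphi_i=W_T$, and a coupling under which~\eqref{e:path} is an equality. Under that coupling, $\varphi_i>0$ implies $\max_{t\le T}Q(t)>x$. Hence
\[
\Pr\{\varphi_i>0\}\le q\qquad\text{for every }i.
\]
This is a statement about the law of $X_i$ alone, so Lemma~\ref{l:repeat} applies for large $x$. Let $\alpha_i$ be the averaged curves of Lemma~\ref{l:avg}. They satisfy~\eqref{e:adm} for $|\gamma|\le H$. Lemmas~\ref{l:avg} and~\ref{l:repeat}, followed by Lemma~\ref{l:glue} with $k=H$, give
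\begin{equation}\label{e:short}
\sum_iV_i(\alpha_i)\le\frac{W_T}{(T-H+1)(1-\kappa q)}
\le\frac{(T+H)\,\ell^*(x)}{(T-H+1)(1-\kappa q)(1-\psi(H))}.
\end{equation}

\emph{Step 3: long cuts.} Put $\lambda_i(0)=0$ and $\lambda_i(n)=(r_i+\delta)n+\delta H/m$ for $n\ge1$. By~\eqref{e:drift}, these curves satisfy~\eqref{e:adm} for $|\gamma|>H$. By (A2),
\begin{equation}\label{e:long}
V_i(\lambda_i)\le\sum_{n\ge1}\E\bigl[X_i((0,n])-\lambda_i(n)\bigr]^+\le Ce^{-H/C}.
\end{equation}
The curves $\min\{\alpha_i,\lambda_i\}$ are therefore finite and admissible for all cuts. Splitting a family of intervals according to which curve is smaller shows that
\[
V_i(\min\{\alpha_i,\lambda_i\})\le V_i(\alpha_i)+V_i(\lambda_i).
\]
Adding~\eqref{e:short} and~\eqref{e:long} proves~\eqref{e:main}. Its last term is smaller than every exponential in $x$, which gives the equivalence.

\emph{Step 4: constant-rate traffic.} If $X_i\equiv\rho$, then $\varphi_i$ is deterministic. It is zero because $q<1$. Hence $a_i(I)\ge\rho|I|$ and $\alpha_i(n)\ge\rho n$. Also, (A2) forces $r_i\ge\rho$, so $\lambda_i(n)\ge\rho n$. Lowering the final traffic curve to $\rho n$ preserves admissibility and has violation rate zero.
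\end{IEEEproof}

\begin{remark}
The coupling in the proof has a physical reading. During a burst of traffic, the stages involved suffer droughts one after another, each beginning when the previous one ends. Since every input keeps its law, no measurement of a single input can rule out this environment.
\end{remark}

For a constant-rate flow and one source per stage, the optimization over curves can be carried out.

\begin{theorem}\label{t:concat}
Assume (A1) and (A2). Assume that the traffic is a single flow of constant rate $\rho$ and that each stage has one source. Let $\ell_j(y)$ be the loss rate when stage $j$ alone serves this flow with backlog limit $y$. If $\ell_1\otimes\dots\otimes\ell_N(x)\ge e^{-C'x}$ for some $C'$ and all large $x$, then
\[
\ell^*(x)\sim\ell_1\otimes\dots\otimes\ell_N(x).
\]
\end{theorem}

\begin{IEEEproof}
Index each source by its stage, and fix the traffic curve $\rho n$. Put $x_j=\sup_{n\ge1}[\rho n+\alpha_j(n)-B_j]^+$. The lengths of the $N$ intervals of a cut can be chosen freely. Thus admissibility is equivalent to $\sum_jx_j\le x$.

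Given $x_j$, the largest allowed curve is $B_j+x_j-\rho n$ for $n\ge1$. By Lemma~\ref{l:cut}, its violation rate is $\ell_j(x_j)$. So the restricted infimum in Theorem~\ref{t:main} is the stated convolution.
\end{IEEEproof}

\begin{remark}
Each $\ell_j$ is convex by~\eqref{e:loss}. For $N$ identical stages, Theorem~\ref{t:concat} therefore reads $\ell^*(x)\sim N\ell_1(x/N)$. Both the division of the buffer by $N$ and the prefactor $N$ are unavoidable.
\end{remark}

\section{Worst-Case Dependence among Multiple Energy Sources}\label{s:multi}

Consider one node with battery $B$, a constant load $\rho$ and no data buffer. Its loss is the unserved energy. We write $\ell^*_B$ for the worst-case rate. In this section, sums and products run over the sources $i\in G_1$.

Give source $i$ a share $\rho_i$ of the load, and put $\xi_i(t)=\rho_i+X_i(t)$. We call the shares \emph{balanced} if $\sum_i\rho_i=\rho$ and there are $\theta_i>0$ such that
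\[
\E e^{\theta_i\xi_i}=1,\qquad
\theta_id_i\ \text{ is the same for all }i,\quad\text{where }d_i=\E[\xi_ie^{\theta_i\xi_i}].
\]
The \emph{tilted law} of $\xi_i$ has density $e^{\theta_i\xi_i}$ with respect to the original law. For nonconstant $\xi_i$, the original mean is negative and the tilted mean $d_i$ is positive. Let $\sigma_i^2$ be the tilted variance.

Let $p_i$ be the probability that all partial sums of i.i.d.\ copies of $\xi_i$ are nonpositive. Let $\tilde p_i$ be the probability, under the tilted law, that all nonempty partial sums are positive. Define
\[
\frac1\theta=\sum_i\frac1{\theta_i},\qquad
w_i=\frac\theta{\theta_i},\qquad
s_i=\frac{\sigma_i}{d_i},\qquad
K_i=\frac{(p_i\tilde p_i)^2}{\theta_i^2d_i}>0.
\]
We write $\mathsf n_s$ for the centered normal density with standard deviation $s$. A law is \emph{non-lattice} if it is not concentrated on any arithmetic progression.

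The next lemma resolves the violations of one source by their duration.

\begin{lemma}\label{l:walk}
Fix $i$. Assume that the $\xi_i(t)$ are i.i.d., bounded and non-lattice, with $\E e^{\theta_i\xi_i}=1$ and $\theta_i>0$. Let $b\to\infty$, $n_0=b/d_i$ and $z_n=(n-n_0)/\sqrt{n_0}$. Let $v(h)$ be the violation rate of the curve $b+h(n)$, $n\ge1$, for the process $\xi_i$. There are functions $F_b(n,a)\ge0$, nonincreasing in $a$, with the following properties.
\begin{itemize}
\item[(i)] $F_b(n,a)-K_ie^{-\theta_ia}\mathsf n_{s_i}(z_n)\to0$, uniformly for bounded $a$ and $z_n$.
\item[(ii)] For every $h$, $\ e^{\theta_ib}v(h)\ge n_0^{-1/2}\sum_{n\ge1}F_b(n,h(n))$.
\item[(iii)] If $h(n)=\eta(z_n)$ for a fixed bounded Lipschitz function $\eta$, then
\[
\limsup_{b\to\infty}e^{\theta_ib}v(h)\le K_i\int e^{-\theta_i\eta(z)}\mathsf n_{s_i}(z)\,dz.
\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:multi}
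Assume that each source is i.i.d.\ over time, bounded and non-lattice, and that balanced shares exist. As $B\to\infty$,
\begin{equation}\label{e:CL}
\ell^*_B\sim
\frac{\prod_i\bigl(K_i/(w_is_i)\bigr)^{w_i}}{\sqrt{\sum_iw_i/s_i^2}}\;e^{-\theta B}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
With one stage, \eqref{e:loss} depends only on the sum of the battery capacity and the backlog limit. So we may apply Theorem~\ref{t:main} with capacity $0$ and $x=B$. Assumption (A1) is immediate, and (A2) follows from $\E\xi_i<0$ and Hoeffding's inequality. It suffices to prove~\eqref{e:CL} for $\bar\ell(B)$ with traffic curve $\rho n$.

Write $\alpha_i(n)=-\rho_in+w_iB+h_i(n)$ for $n\ge1$. Admissibility means $\sum_ih_i(n)\le0$. Use Lemma~\ref{l:walk} for source $i$ with $b=w_iB$, and call the resulting function $F_i$. We have $\theta_ib=\theta B$. By balance, $n_0=\theta B/(\theta_id_i)$ is the same for all sources.

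If $\sum_ih_i\le0$, the weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{e:amgm}
\sum_iK_i\mathsf n_{s_i}(z)e^{-\theta_ih_i}\ge
\Psi(z):=\prod_i\Bigl(\frac{K_i\mathsf n_{s_i}(z)}{w_i}\Bigr)^{w_i}.
\end{equation}
Equality holds at
\[
h_i^*(z)=\frac1{\theta_i}\log\frac{K_i\mathsf n_{s_i}(z)}{w_i\Psi(z)}.
\]
These are polynomials of degree at most two, and their sum is zero.

\emph{Lower bound.} Fix $R$ and consider $|z_n|\le R$. Choose $A>0$ with $K_i\mathsf n_{s_i}e^{\theta_iA}\ge\Psi$ on $[-R,R]$ for all $i$. If some $h_i(n)<-A$, monotonicity and (i) give $F_i(n,h_i(n))\ge\Psi(z_n)-o(1)$. Otherwise all $|h_i(n)|\le mA$, and (i) and~\eqref{e:amgm} give
\[
\sum_iF_i(n,h_i(n))\ge\Psi(z_n)-o(1).
\]
The error is uniform over admissible curves. By (ii), $\liminf e^{\theta B}\bar\ell(B)\ge\int_{-R}^R\Psi$. Let $R\to\infty$.

\emph{Upper bound.} Take $\eta_i=\chi h_i^*$, where $0\le\chi\le1$ is Lipschitz, has compact support and equals $1$ on $[-R,R]$. The resulting curves are admissible. By (iii) and convexity of the exponential,
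\[
\limsup e^{\theta B}\bar\ell(B)\le\int\Bigl(\chi\Psi+(1-\chi)\sum_iK_i\mathsf n_{s_i}\Bigr).
\]
This tends to $\int\Psi$ as $R\to\infty$. The Gaussian integral $\int\Psi$ is the constant in~\eqref{e:CL}.
\end{IEEEproof}

\begin{remark}
Balanced shares exist if no supply has an atom at its essential minimum and $\rho$ lies strictly between the total minimum and the total mean supply. Indeed, $\theta_id_i$ is the relative entropy of the tilted law, which then increases continuously from $0$ to $\infty$ with $\theta_i$. At the same time $\rho_i=-\theta_i^{-1}\log\E e^{\theta_iX_i(1)}$ decreases from the mean supply to the minimum. The intermediate value theorem applies.
\end{remark}

\begin{remark}
It is tempting to size a battery by assuming that the sources rise and fall together in each slot. This is unsafe. For any coupling that is i.i.d.\ over slots, H\"older's inequality gives $\E e^{\theta\sum_i\xi_i}\le1$. The inequality is strict unless all $\theta_i\xi_i$ have the same law. When it is strict, Lundberg's inequality bounds the loss rate by $\rho e^{-\theta'B}$ for some $\theta'>\theta$. This is exponentially smaller than~\eqref{e:CL}. The worst case aligns whole droughts, and matching individual slots does not achieve that.
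\end{remark}

\section{Related Work}\label{s:rel}

Earlier work falls into three groups: network calculus, extremal couplings of random vectors, and couplings of stationary processes.

In the first group, dependence is handled by convolving bounding functions~\cite{YS,JL,WJM} or by H\"older's inequality~\cite{BNS}. Wang \emph{et al.}~\cite{WCLL} apply the calculus to renewable generation and storage. These results are upper bounds. Ciucu \emph{et al.}~\cite{CPS} show that standard bounds can be very loose for independent Markov flows, and sharpen them with martingales. Burchard \emph{et al.}~\cite{BLC} show that delays of order $N\log N$ occur in a tandem with a particular dependence. That establishes the order of growth for one model. Theorem~\ref{t:main} instead fixes the network and the input laws, and matches the optimized bound including its prefactor. We know of no earlier result of this kind. Loss formulas like~\eqref{e:loss}, and the idea of clipping a process to a curve, appear in~\cite{LT,CCLT}.

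In the second group, Lemma~\ref{l:cover}(i) is the duality of Strassen~\cite{Strassen} and Kellerer~\cite{Kellerer}; see~\cite{BKLP} for later developments. Lemma~\ref{l:cover}(ii) is the rounding behind Lov\'asz's theorem on covers of multipartite hypergraphs~\cite{AHK}. Theorem~\ref{t:fin}(a) is an instance of the duality found by Meilijson and N\'adas~\cite{MN} for project networks, with multivariate versions in~\cite{DN,CE}. We regard Theorem~\ref{t:fin} as a translation of these ideas. They yield neither time-invariant curves nor stationary couplings. Yu~\cite{Yu} studies large deviations for couplings of two product measures on a block, which is related to the exponent in~\eqref{e:CL}.

In the third group, the obstruction in our periodic example is Furstenberg's disjointness~\cite{Furstenberg}. Building stationary couplings from block couplings is a classical device~\cite{GNS}. Lemma~\ref{l:repeat} is a sequential analogue of the van den Berg--Kesten inequality~\cite{BK}. For a single source, the exponential asymptotics of high excursions and of the loss rate are known~\cite{Iglehart,Pihlsgard}, and Lemma~\ref{l:walk} uses the usual change of measure from that theory.

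The step that connects these tools is in Theorem~\ref{t:main}. Complementary slackness forces every input to violate its optimal curve rarely. This lets us average the curves over time at a vanishing relative cost.

\section{Conclusion and Future Work}\label{s:con}

For stable tandems with mixing, light-tailed inputs and a loss that decays at most exponentially, one well-chosen curve per process determines the worst-case loss rate asymptotically. In this regime, no method can improve the optimized calculus by a constant factor without information about the joint law.

Three questions remain open: (1) a nonlinear power-rate function combined with a battery, where the scheduler becomes part of the problem; (2) exact long-run results for inputs with long memory, for which we have only Theorem~\ref{t:stat}; and (3) the exact prefactor of the steady-state backlog tail under stationary couplings.

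\begin{thebibliography}{99}
\bibitem{WJM} K. Wu, Y. Jiang, and D. Marinakis. A stochastic calculus for network systems with renewable energy sources. arXiv:1108.1554, 2011.
\bibitem{LT} J.-Y. Le Boudec and P. Thiran. \emph{Network Calculus}. Springer, 2001.
\bibitem{CCLT} C.-S. Chang, R. L. Cruz, J.-Y. Le Boudec, and P. Thiran. A min,+ system theory for constrained traffic regulation and dynamic service guarantees. \emph{IEEE/ACM Trans. Netw.}, 10, 2002.
\bibitem{JL} Y. Jiang and Y. Liu. \emph{Stochastic Network Calculus}. Springer, 2008.
\bibitem{YS} O. Yaron and M. Sidi. Performance and stability of communication networks via robust exponential bounds. \emph{IEEE/ACM Trans. Netw.}, 1, 1993.
\bibitem{Bradley} R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2, 2005.
\bibitem{Chang} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
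\bibitem{BNS} A. Bouillard, P. Nikolaus, and J. Schmitt. Unleashing the power of paying multiplexing only once in stochastic network calculus. arXiv:2104.14215, 2021.
\bibitem{WCLL} K. Wang, F. Ciucu, C. Lin, and S. H. Low. A stochastic power network calculus for integrating renewable energy sources into the power grid. \emph{IEEE J. Sel. Areas Commun.}, 30, 2012.
\bibitem{CPS} F. Ciucu, F. Poloczek, and J. Schmitt. Sharp bounds in stochastic network calculus. arXiv:1303.4114, 2013.
\bibitem{BLC} A. Burchard, J. Liebeherr, and F. Ciucu. On superlinear scaling of network delays. \emph{IEEE/ACM Trans. Netw.}, 19, 2011.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{Kellerer} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 67, 1984.
\bibitem{BKLP} D. Bartl, M. Kupper, T. Lux, and A. Papapantoleon. Marginal and dependence uncertainty: bounds, optimal transport, and sharpness. arXiv:1709.00641, 2017.
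\bibitem{AHK} R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lov\'asz on covers in $r$-partite hypergraphs. \emph{Combinatorica}, 16, 1996.
\bibitem{MN} I. Meilijson and A. N\'adas. Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.}, 16, 1979.
\bibitem{DN} X. V. Doan and K. Natarajan. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. \emph{Oper. Res.}, 60, 2012.
\bibitem{CE} G. Carlier and I. Ekeland. Matching for teams. \emph{Econom. Theory}, 42, 2010.
\bibitem{Yu} L. Yu. Asymptotics for Strassen's optimal transport problem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59, 2023.
\bibitem{Furstenberg} H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory}, 1, 1967.
\bibitem{GNS} R. M. Gray, D. L. Neuhoff, and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.}, 3, 1975.
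\bibitem{BK} J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, 22, 1985.
\bibitem{Iglehart} D. L. Iglehart. Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.}, 43, 1972.
\bibitem{Pihlsgard} M. Pihlsg\aa rd. Loss rate asymptotics in a GI/G/1 queue with finite buffer. \emph{Stoch. Models}, 21, 2005.
\bibitem{Stone} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36, 1965.
\end{thebibliography}

\section*{Appendix}

\subsection{Proof of Lemma~\ref{l:cut}}

Let $q$ and $e$ be the queue and battery content of stage $j$ after a slot. At least one of them is zero. The quantity $z=q+B_j-e$ starts at $0$ and obeys
\[
z(t)=[z(t-1)+\text{input}(t)-\text{supply}(t)]^+,\qquad q=[z-B_j]^+.
\]
Let $D_j$ be the cumulative output of stage $j$, and $D_0$ the cumulative admitted traffic. Solving the recursion gives
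\[
D_j(t)=\min_{0\le s\le t}\Bigl\{D_{j-1}(s)-\sum_{i\in G_j}X_i((s,t])+B_j\mathbf 1_{\{s<t\}}\Bigr\}.
\]
Iterating over $j$ gives the formula for $Q=D_0-D_N$.

Suppose that a cumulative amount $R(t)$ is rejected. By that formula, the backlog stays at most $x$ exactly when $R(t_N)-R(t_0)\ge Z(\gamma)-x$ for all cuts with $t_0\ge0$. Summing over disjoint spans shows that $R(t)$ is at least the right side of~\eqref{e:loss}.

That right side is itself causal and nondecreasing. It satisfies the constraints, since $\gamma$ can be appended to an optimal family in $(0,t_0]$. Its increase in slot $t$ is at most the traffic of that slot. To see this, replace each $t_j$ in the last cut by $\min\{t_j,t-1\}$, and discard the cut if its span becomes empty. As supplies, capacities and $x$ are nonnegative, the sum falls by at most that traffic. So it defines a feasible rule.

\subsection{Proof of Lemma~\ref{l:cover}}

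(i) Kellerer's theorem~\cite{Kellerer} states the following. For a bounded Borel function $F$ on a finite product of Polish spaces, the supremum of $\E F$ over couplings equals the infimum of $\sum_i\E g_i$ over integrable Borel $g_i$ with $\sum_ig_i\ge F$ everywhere. Apply it to $F=\mathbf 1_O$. Then $\sum_i\inf g_i\ge0$, so adding constants with sum zero makes every $g_i$ nonnegative.

(ii) There are $m$ variables, each uniform on $[0,1]$, with constant sum $m/2$. For uniform $Y$, use pairs $(Y,1-Y)$. If $m$ is odd, also use one triple $(Y,Y',\frac32-Y-Y')$, where $Y'=(Y+\frac12)\bmod1$. Multiply by $2/m$ to obtain thresholds $u_i$, independent of the $g_i$. Then $\Pr\{g_i\ge u_i\}\le\frac m2\E g_i$. Some realization of the thresholds does at least as well as the average.

\subsection{Proof of Lemma~\ref{l:avg}}

A cut of length at most $H$ can be translated into $(0,H]$. Its further translates by $u=0,\dots,M-1$ lie in $(0,T]$. Averaging their constraints gives~\eqref{e:adm}.

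Let $I=(s,s+n]$ with $1\le n\le H$, and let $o$ attain the minimum that defines $\alpha_i(n)$. Put $D(I)=\{s-o-u:0\le u<M\}$. For $v\in D(I)$ we have $I-v\subset(0,T]$, and
\begin{equation}\label{e:avg}
X_i(I)-\alpha_i(n)=\frac1M\sum_{v\in D(I)}\bigl(X_i^v(I-v)-a_i(I-v)\bigr).
\end{equation}

If $I\subset(0,H]$, then $D(I)\subset[1-T,H-1]$. Hence $Y_i^H\le M^{-1}\sum_{v=1-T}^{H-1}\varphi_i(X_i^v)$. Stationarity gives the first bound.

Next, sum~\eqref{e:avg} over disjoint intervals of length at most $H$ in $(0,t]$. For each $v$, the intervals $I-v$ that occur are disjoint and lie in $(0,T]$. So the total is at most $M^{-1}\sum_{v=1-T}^{t-1}\Phi_i(X_i^v)$. Take expectations, divide by $t$, and let $t\to\infty$.

\subsection{Proof of Lemma~\ref{l:repeat}}

Fix $y\ge0$. Call $I\subset(0,T]$ bad if $X_i(I)-a_i(I)>y$, and let $n(y)$ be the largest number of disjoint bad intervals. Then $\Phi_i\le\int_0^\infty n(y)\,dy$.

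The number $n(y)$ is attained by repeatedly choosing the available bad interval that ends first. The event that the $k$-th choice ends at $s$ depends only on slots up to $s$. The event that $(s,T]$ contains a bad interval depends only on later slots, and has probability at most $q$. Applying (A1) and summing over $s$,
\[
\Pr\{n(y)\ge k+1\}\le\kappa q\Pr\{n(y)\ge k\}.
\]
Thus $\E n(y)\le\Pr\{\varphi_i>y\}/(1-\kappa q)$. Integrate over $y$.

\subsection{Proof of Lemma~\ref{l:glue}}

We may assume $\psi(k)<1$. Let $\nu$ be a coupling on $T$ slots that attains $W_T$. Divide time into gaps of $k$ slots, each followed by a block of $T$ slots. We construct the processes one block at a time.

By (A1), the conditional law of the next block of $X_i$, given its own history before the gap, almost surely dominates $1-\psi(k)$ times its stationary law. It is therefore a mixture of the stationary law and a residual law, with weights $1-\psi(k)$ and $\psi(k)$.

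Toss one coin for all processes. With probability $1-\psi(k)$, draw their blocks jointly from $\nu$. Otherwise draw each block from its residual law. Then fill each gap from its conditional law given that process's history and new block. Every $X_i$ receives its prescribed law.

Let $L_x(u,u+t)$ be the expression~\eqref{e:loss} for the window $(u,u+t]$. Taking at most one cut from each complete block gives, for all $u\ge0$ and $t\ge2(T+k)$,
\begin{equation}\label{e:blocks}
\E L_x(u,u+t)\ge\Bigl(\frac t{T+k}-2\Bigr)(1-\psi(k))W_T.
\end{equation}

Average the first $n$ shifts of this coupling. The marginals are fixed, so the averages are tight, and any subsequential limit is a stationary coupling. The function $L_x(0,t)$ is continuous and bounded by the total traffic in $(0,t]$. It is thus uniformly integrable over couplings, and~\eqref{e:blocks} passes to the limit. Letting $t\to\infty$ gives the required loss rate.

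Each input is ergodic by (A1). Hence almost every ergodic component of the limit is again a coupling. The loss rate is the average of their loss rates, so some component does at least as well.

\subsection{Proof of Lemma~\ref{l:walk}}

We drop the index $i$, so $\theta$ stands for $\theta_i$ in this proof. Write $S_n=\xi((0,n])$, and use tildes for the tilted law. Strict convexity gives
\[
\zeta:=\E e^{\theta\xi/2}=\tilde\E e^{-\theta\xi/2}<1.
\]
Hence $\Pr\{S_n>0\}\le\zeta^n$ and $\widetilde\Pr\{S_n\le0\}\le\zeta^n$.

Let $R(t)=\max_{u\le t}\xi((u,t])$ be the stationary reflected walk. The \emph{rise} of a positive excursion of $R$ is the interval from the preceding zero to the first time the excursion attains its maximum. Define
\[
F_b(n,a)=\sqrt{n_0}\,e^{\theta b}\,\E\bigl[[S_n-b-a]^+;\ (0,n]\text{ is a rise}\bigr].
\]
Rises are disjoint. Selecting those that violate the curve proves (ii).

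\emph{Proof of (i).} Let $E_n$ be the event that all nonempty prefixes and suffixes of $(0,n]$ have positive sum. The interval is a rise exactly when three conditions hold: $R(0)=0$; the event $E_n$ occurs; and the walk does not exceed $S_n$ before returning to $(-\infty,0]$. The first has probability $p$ and is independent of the others. Given $S_n$, the third has a probability $r(S_n)$ that tends to $p$ as $S_n\to\infty$. Changing measure,
\begin{equation}\label{e:tilt}
F_b(n,a)=p\sqrt{n_0}\;\tilde\E\bigl[[S_n-b-a]^+e^{-\theta(S_n-b)}r(S_n);E_n\bigr].
\end{equation}

Stone's theorem~\cite{Stone}, for non-lattice steps with finite variance, states that for each fixed $w>0$,
\[
\sup_y\Bigl|\sqrt n\,\widetilde\Pr\{y<S_n\le y+w\}-w\,\mathsf n_\sigma\bigl((y-nd)/\sqrt n\bigr)\Bigr|\to0.
\]
In particular, every unit interval has tilted probability at most $C/\sqrt n$.

Replace $E_n$ by its conditions on prefixes and suffixes of length at most $j$. For $w\le1$, this changes $\widetilde\Pr\{y<S_n\le y+w;E_n\}$ by at most
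\[
2\sum_{j<k\le n/2}\frac{C\zeta^k}{\sqrt n}+2\sum_{k>n/2}\zeta^k.
\]
Condition on the first and last $j$ steps, and apply Stone's theorem to the others. Letting $b\to\infty$ and then $j\to\infty$ gives
\[
\sqrt{n_0}\,\widetilde\Pr\{b+u<S_n\le b+u+w;E_n\}=\frac{w\tilde p^{\,2}}d\,\mathsf n_s(z_n)+o(1),
\]
uniformly for bounded $u$ and $z_n$. Insert this in~\eqref{e:tilt}, using the bound $C/\sqrt n$ to control large $u$. Since $\int_a^\infty(u-a)e^{-\theta u}du=e^{-\theta a}/\theta^2$, we obtain (i).

\emph{Proof of (iii).} Put $b'=b-\sup|\eta|-1$, and call $I$ \emph{high} if $\xi(I)>b'$. Only high intervals can violate the curve. As the steps are bounded, they have length at least $cb$. Markov's inequality applied to $e^{\theta(\xi(I)+\xi(I'))/2}$ gives
\begin{equation}\label{e:pair}
\Pr\{I\text{ and }I'\text{ are high}\}\le e^{-\theta b'}\zeta^{|I\triangle I'|}.
\end{equation}

If a high interval $I$ ends at $t$, then $t$ lies in an excursion whose rise $I^*$ satisfies $\xi(I^*)\ge R(t)\ge\xi(I)$. Call $I$ \emph{regular} if $|I\triangle I^*|\le b^{1/4}$.

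Suppose that $I$ is high and irregular, with $|I|\le b^2$. One possibility is that the excursion lasts more than $b^2$ slots. This has probability at most $\sum_{n\ge b^2}n\zeta^n$. Otherwise some high $I'\subset[t-b^2,t+b^2]$ has $|I\triangle I'|>b^{1/4}$. By~\eqref{e:pair}, this has probability at most $Cb^4e^{-\theta b}\zeta^{b^{1/4}}$.

An interval with $|I|>b^2$ is high with probability at most $\zeta^{|I|}$. Every violation is at most $C|I|$. So the irregular intervals that end in a given slot contribute $o(e^{-\theta b})$ in expectation.

For a regular $I$, the Lipschitz condition gives
\[
\xi(I)-b-h(|I|)\le\xi(I^*)-b-h(|I^*|)+Cb^{-1/4}.
\]
For large $b$, two disjoint regular intervals cannot share a rise, since their lengths are at least $cb$. Therefore
\[
e^{\theta b}v(h)\le n_0^{-1/2}\sum_nF_b\bigl(n,h(n)-Cb^{-1/4}\bigr)+o(1).
\]
By (i), the terms with $|z_n|\le A$ converge to the required integral over $[-A,A]$.

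For the other terms, let $\tau=\min\{n:S_n>b'\}$. A change of measure and the strong Markov property bound the $n$-th term by
\[
e^{\theta b}\E[S_n-b']^+\le C\,\tilde\E\bigl[e^{-\theta(S_n-b')/2};\tau\le n\bigr]
\le C\,\tilde\E\bigl[\zeta^{n-\tau};\tau\le n\bigr].
\]
Their sum is thus at most
\[
C\sum_{j\ge0}\zeta^j\,\widetilde\Pr\{|\tau+j-n_0|>A\sqrt{n_0}\}.
\]
Kolmogorov's maximal inequality for $S_n-nd$ shows that $(\tau-n_0)/\sqrt{n_0}$ is tight under the tilted law. The last display therefore vanishes as $b\to\infty$ and then $A\to\infty$. This proves (iii).

\end{document}
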